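# A Short Proof of the Regret Lower Bound for Dynamic Pricing and Learning with Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller who must learn a demand curve loses revenue while doing so. Feng, Dawande, Janakiraman, and Qi (2024) [FDJQ] determine the order of this loss when revenue over $T$ periods is discounted by a factor $\rho$. Their main theorem is a lower bound on the regret of every policy in the model of Broder and Rusmevichientong (2012) [BR]. We prove it in under a page, using only Bayes' rule and the orthogonality of martingale increments. The proof needs no Kullback-Leibler divergence, testing inequality, or truncation of the horizon. It gives the stronger bound $\sqrt{H}/195$, where $H=\sum_{t=1}^T\rho^{t-1}$, for every $\rho$ and $T$. Changing one estimate gives the lower bound in the model of Keskin and Zeevi (2014) [KZ] with normal demand shocks. We also give a direct proof of the matching upper bound in the model of BR.

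**Keywords:** *dynamic pricing*, *learning*, *discounting*, *regret lower bounds*

## 1 Introduction

Consider a retailer who introduces a product without knowing how its demand responds to price. Each price she posts earns revenue and also serves as an experiment. The two purposes conflict when several plausible demand curves cross at a price that is optimal for one of them. If she stays near that price, she learns almost nothing. If she moves away, she loses revenue whenever the price was in fact optimal. BR use this conflict to show that a regret of order $\sqrt T$ is unavoidable over $T$ periods.

When customers arrive slowly, experiments are paid for long before they pay off, and discounting matters. FDJQ show that the unavoidable regret over a long horizon is then of order $\sqrt{1/(1-\rho)}$. Our goal is to derive their result by elementary means. To this end, we track the retailer's belief about which of two demand curves she faces.

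### 1.1 Summary of Contributions

In Section 2, we consider the model of BR. We show (in Theorem 1) that every policy has worst-case regret at least $\sqrt H/195$ on the problem class used in FDJQ. This implies their Theorem 1, removes its requirement that $\rho$ and $T$ be large, and improves its constant from $1/10368$ to $1/390$. The complete proof is in Appendix A.1 and depends on no other result.

The remaining results are complements. We show (in Proposition 1) that the unfavorable parameter must be allowed to depend on $\rho$ and $T$, as it does in both FDJQ's proof and ours. We prove (in Theorem 2) the matching upper bound for their policy without appealing to the general theory of maximum likelihood. In Section 3, we obtain (in Theorem 3) the lower bound in the model of KZ.

### 1.2 Technical Highlights

The proof in FDJQ establishes two regret bounds in terms of the Kullback-Leibler (KL) divergence between purchase histories. The first rests on a one-period divergence estimate, the chain rule, and a rearrangement of the discounted divergences. The second converts prices into hypothesis tests and applies the Bretagnolle–Huber inequality (Tsybakov 2009, Theorem 2.2). The two bounds are then combined twice, using three parameter values.

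There is a shorter route with the same tools. One can discard all periods after $\min\{T,\lfloor 1/(1-\rho)\rfloor\}$, note that the remaining discount weights are at least $1/e$, and apply the undiscounted theorem of BR. This removes the rearrangement and the third parameter. However, the divergence estimate, the chain rule, the reduction to testing, and the testing inequality all remain inside the cited theorem.

Our proof replaces that core. A fair coin selects one of two demand curves, with optimal prices $1$ and $1+\Delta$. Let $e_t$ be the mean squared distance between the price in period $t$ and the optimal price. We make two observations.

- No price is closer to the optimal price, in mean square, than its conditional mean. Thus $e_t$ can be small only if the belief has moved.
- By Bayes' rule, the mean squared movement of the belief in period $s$ is at most $4\Delta^2e_s$.

Together they give the linear inequality

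$$e_t+4\Delta^4\sum_{s<t}e_s\ \ge\ \frac{\Delta^2}{4},$$

which involves neither $\rho$ nor $T$. The theorem follows by multiplying by $\rho^{t-1}$ and summing.

### 1.3 Literature Review

The closest work is that of FDJQ and BR. The discounted theorem and the policy in Section 2.2 are due to FDJQ. The problem class, its uninformative price, and the comparison of two parameters at a fourth-root distance are due to BR. The principle that both acquiring and lacking knowledge cost regret appears earlier in Kleinberg and Leighton (2003). KZ bound the current pricing error in terms of past errors through the van Trees inequality, and our linear inequality is an elementary two-point counterpart of theirs. For recent undiscounted two-point bounds, see Ao et al. (2026) and Chai et al. (2026); the latter also proceeds through a pair of KL-based regret bounds.

Our argument also draws on the literature on Bayesian learning. Harrison et al. (2012) study pricing under a binary prior, including the stalling of beliefs at an uninformative price. Accounting for the squared movements of a belief by its initial variance is a classical device of Aumann and Maschler (1995). Rusmevichientong and Tsitsiklis (2010) use posterior variances to prove lower bounds for linear bandits. Russo and Van Roy (2016) compare one-period regret with one-period learning to prove upper bounds. Our contribution is the short proof obtained by combining these ideas.

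## 2 The Model in BR (2012) with Discounting

A problem class $\mathcal C=(\mathcal P,\mathcal Z,d)$ consists of a price interval $\mathcal P=[p_{\min},p_{\max}]\subset\mathbb R_+$, a compact convex parameter set $\mathcal Z\subset\mathbb R^n$, and a purchase probability $d(p;z)$. In period $t$, a policy $\psi$ chooses a price $P_t\in\mathcal P$ as a function of the earlier responses $Y_1,\dots,Y_{t-1}$. Given the past, $Y_t=1$ with probability $d(P_t;z)$, and $Y_t=0$ otherwise. The policy may use $\rho$ and $T$, but does not know $z$.

Let $r(p;z)=p\,d(p;z)$, and let $p^*(z)$ be its maximizer over $\mathcal P$. Define

$$\mathrm{Regret}(z,\mathcal C,T,\rho,\psi)=\sum_{t=1}^T\rho^{t-1}\,\mathbb E\big[r(p^*(z);z)-r(P_t;z)\big],\qquad H=\sum_{t=1}^T\rho^{t-1}.$$

We allow any $\rho\in[0,1]$ and $T\in\mathbb N\cup\{\infty\}$ for which $H$ is finite. Note that $H\ge1$.

### 2.1 Lower Bound on the Regret

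The following is our main result.

**Theorem 1** *Let $\mathcal C_{LB}$ be the class with $\mathcal P=[3/4,5/4]$, $\mathcal Z=[1/3,1]$, and $d(p;z)=1/2+z-zp$. For every $\rho$, $T$, and policy $\psi$, there is a $z\in\mathcal Z$ such that*

$$\mathrm{Regret}(z,\mathcal C_{LB},T,\rho,\psi)\ \ge\ \frac{\sqrt H}{195}.\tag{1}$$

*In particular, for $\rho<1$ and finite $T$,*

$$\mathrm{Regret}(z,\mathcal C_{LB},T,\rho,\psi)\ \ge\ \frac1{390}\left(\sqrt{\frac{\rho}{1-\rho}}\,(1-\rho^{T-1})+\sqrt{\frac{\rho^T(1-\rho^{T-1})}{1-\rho}}\right).\tag{2}$$

*Further, fix $\psi$. For each finite $T$, some $z$ satisfies $\lim_{\rho\to1}\mathrm{Regret}\ge\sqrt T/195$. For each $\rho<1$, some $z$ satisfies $\lim_{T\to\infty}\mathrm{Regret}\ge\sqrt{1/(1-\rho)}/195$.*

Inequality (2) is the bound in Theorem 1 of FDJQ. Their statement mentions $z$ before $\rho$ and $T$, but their proof selects $z$ from a set that depends on both. The next result shows that this dependence is necessary.

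**Proposition 1** *There is a policy $\psi$, independent of $\rho$ and $T$, such that $\mathrm{Regret}(z,\mathcal C_{LB},T,1,\psi)=\mathcal O(T^{1/3})$ for each fixed $z\in\mathcal Z$, with a constant depending on $z$. For this policy, no single $z$ satisfies (2), with any positive constant, for all large $T$ and all $\rho$ close to 1.*

### 2.2 A Matching Upper Bound

We now consider a general class $\mathcal C$ with exploration prices $\bar p_1,\dots,\bar p_k$. Let $F(z)=(d(\bar p_1;z),\dots,d(\bar p_k;z))$.

**Assumption 1**

*(a) The map $F:\mathcal Z\to(0,1)^k$ is injective and continuously differentiable, and its Jacobian $DF(z)$ has full column rank for every $z$.*

*(b) The map $p^*$ is $L$-Lipschitz. The revenue is twice differentiable in $p$, with $|r''(p;z)|\le c_r$ and $r'(p^*(z);z)=0$.*

Injectivity and full rank restate the identifiability and Fisher-information assumptions of BR and FDJQ. We have made explicit two conditions that are implicit in FDJQ: smoothness in $z$, which enters their definition of the Fisher information, and the first-order condition, which underlies their quadratic bound on the loss.

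Let $\tau$ be an integer nearest to $\sqrt H$. The policy $\hat\psi$ of FDJQ cycles through the exploration prices $\tau$ times, computes a maximum-likelihood estimate $\hat Z\in\mathcal Z$, and charges $p^*(\hat Z)$ thereafter.

**Theorem 2** *Under Assumption 1, there are constants $K_1,K_2$, independent of $z$, $\rho$, and $T$, such that*

$$\mathrm{Regret}(z,\mathcal C,T,\rho,\hat\psi)\ \le\ K_1\sum_{t=1}^{\min\{k\tau,T\}}\rho^{t-1}+\frac{K_2}{\tau}\sum_{t=k\tau+1}^{T}\rho^{t-1}\ \le\ 2(kK_1+K_2)\sqrt H.$$

The class $\mathcal C_{LB}$ satisfies Assumption 1 with the single exploration price $5/4$. Its minimax regret is therefore $\Theta(\sqrt H)$, uniformly in $\rho$ and $T$.

## 3 The Model in KZ (2014) with Discounting

Here the retailer chooses $P_t\in[l,u]\subset\mathbb R_+$ on the basis of past observations, and then observes the demand $D_t=\alpha+\beta P_t+\epsilon_t$. The unknown parameter $\theta=(\alpha,\beta)$ lies in a compact rectangle $\Theta$ with nonempty interior, on which $b_{\min}\le\beta\le b_{\max}<0$. The optimal price $\varphi(\theta)=-\alpha/(2\beta)$ is interior to $[l,u]$. Since revenue is quadratic in price, the regret of a policy $\pi$ is

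$$\mathrm{Regret}(\theta,T,\rho,\pi)=|\beta|\sum_{t=1}^T\rho^{t-1}\,\mathbb E(P_t-\varphi(\theta))^2.$$

### 3.1 Lower Bound on the Regret

**Theorem 3** *Suppose that the shocks $\epsilon_t$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$. There is a constant $K_3>0$ such that, for every $\rho$, $T$, and policy $\pi$,*

$$\sup_{\theta\in\Theta}\mathrm{Regret}(\theta,T,\rho,\pi)\ \ge\ K_3\sqrt H.$$

Since $\rho(1-\rho^{2T-2})/(1-\rho^2)=\sum_{t=1}^{T-1}\rho^{2t-1}\le H$, this gives the bound in Theorem 4 of FDJQ for normal shocks.

Their statement does not mention normality, but some restriction on the shocks beyond light tails is needed. If $\epsilon_t=\pm\sigma$ with equal probabilities, the retailer can repeat a price until both demand values have appeared, which takes three periods on average. Doing so at two prices reveals $\theta$ exactly, so the regret is bounded.

## 4 Concluding Remarks

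We close with two directions for further work.

- The proof of Theorem 1 uses little about geometric discounting. For any summable positive weights $w_t$ and any $G\ge1$ with $\sum_{t>s}w_t\le Gw_s$ for all $s$, it gives a weighted regret of at least $\sum_t w_t/(195\sqrt G)$. It would be useful to identify the optimal order for hyperbolic discounting, where the best such $G$ can grow with the horizon.
- With several products, the variance of the belief becomes a covariance matrix. A matrix version of our linear inequality might give a similarly short account of how the regret depends on the number of products.

## References

Ao, R., J. Jiang, and D. Simchi-Levi. 2026. The Value of Information in Resource-Constrained Pricing. arXiv:2603.24974.

Aumann, R. J., and M. Maschler. 1995. *Repeated Games with Incomplete Information*. Cambridge, MA: MIT Press.

Broder, J., and P. Rusmevichientong. 2012. Dynamic Pricing under a General Parametric Choice Model. *Operations Research* 60 (4): 965–980.

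Chai, J., Y. Duan, J. Fan, and K. Wang. 2026. Optimal Semiparametric Dynamic Pricing with Feature Diversity. arXiv:2605.04207.

Feng, Z., M. Dawande, G. Janakiraman, and A. Qi. 2024. Technical Note—Dynamic Pricing and Learning with Discounting. *Operations Research*. doi:10.1287/opre.2023.2477.

Harrison, J. M., N. B. Keskin, and A. Zeevi. 2012. Bayesian Dynamic Pricing Policies: Learning and Earning under a Binary Prior Distribution. *Management Science* 58 (3): 570–586.

Hoeffding, W. 1963. Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association* 58 (301): 13–30.

Keskin, N. B., and A. Zeevi. 2014. Dynamic Pricing with an Unknown Demand Model: Asymptotically Optimal Semi-Myopic Policies. *Operations Research* 62 (5): 1142–1167.

Kleinberg, R., and T. Leighton. 2003. The Value of Knowing a Demand Curve: Bounds on Regret for Online Posted-Price Auctions. *Proceedings of the 44th IEEE Symposium on Foundations of Computer Science*: 594–605.

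Rusmevichientong, P., and J. N. Tsitsiklis. 2010. Linearly Parameterized Bandits. *Mathematics of Operations Research* 35 (2): 395–411.

Russo, D., and B. Van Roy. 2016. An Information-Theoretic Analysis of Thompson Sampling. *Journal of Machine Learning Research* 17 (68): 1–30.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. New York: Springer.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge: Cambridge University Press.

## Appendix A Proofs of the Results in Section 2

### A.1 Proof of Theorem 1

**Preliminary Results**

In $\mathcal C_{LB}$, the revenue is quadratic in $p$, with leading coefficient $-z$ and maximizer $p^*(z)=\frac12+\frac1{4z}\in\mathcal P$. Hence

$$r(p^*(z);z)-r(p;z)=z\,(p-p^*(z))^2.\tag{A-1}$$

Fix a policy and a number $\Delta\in(0,1/4]$. The parameters $z_0=1/2$ and $z_1=1/(2+4\Delta)$ lie in $\mathcal Z$, have optimal prices $1$ and $1+\Delta$, and satisfy $0<z_0-z_1\le\Delta$.

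Let $B\in\{0,1\}$ be a fair coin, hidden from the retailer, and run the policy with parameter $z_B$. With expectations taken over both the coin and the responses, define

$$X_t=P_t-1,\qquad e_t=\mathbb E(X_t-\Delta B)^2,\qquad q_t=\mathbb E[B\mid Y_1,\dots,Y_{t-1}].$$

(For a randomized policy, also condition on its random seed.)

**Lemma A.1** *For every $t$, we have $e_t+4\Delta^4\sum_{s<t}e_s\ge\Delta^2/4$.*

**Proof of Lemma A.1:** The variable $X_t$ is determined by the past, and a conditional mean minimizes mean squared error. Therefore,

$$e_t\ \ge\ \Delta^2\,\mathbb E(B-q_t)^2\ =\ \Delta^2\Big(\frac14-\sum_{s<t}\mathbb E(q_{s+1}-q_s)^2\Big).\tag{A-2}$$

The equality holds because the martingale $\frac12=q_1,q_2,\dots,q_t,B$ has orthogonal increments and $\mathbb E(B-\frac12)^2=\frac14$.

Let $f_i$ be the probability, under $z_i$ and at price $P_s$, of the response observed in period $s$. Since $d(P_s;z)=\frac12-zX_s\in[\frac14,\frac34]$, we have $f_0,f_1\ge\frac14$ and $|f_1-f_0|\le\Delta|X_s|$. Bayes' rule gives

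$$q_{s+1}-q_s=\frac{q_sf_1}{q_sf_1+(1-q_s)f_0}-q_s=\frac{q_s(1-q_s)(f_1-f_0)}{q_sf_1+(1-q_s)f_0}.\tag{A-3}$$

The denominator is at least $\frac14$, and $q_s^2(1-q_s)\le\frac14$. Squaring and taking expectations, we get

$$\mathbb E(q_{s+1}-q_s)^2\ \le\ 4\Delta^2\,\mathbb E[(1-q_s)X_s^2]\ =\ 4\Delta^2\,\mathbb E[(1-B)X_s^2]\ \le\ 4\Delta^2e_s.\tag{A-4}$$

The equality follows by conditioning on the past, and the last inequality holds since $(1-B)X_s^2\le(X_s-\Delta B)^2$. Substituting (A-4) into (A-2) proves the lemma. ■

**Proof of Theorem 1:** Let $S=\sum_{t=1}^T\rho^{t-1}e_t$. Multiply the inequality of Lemma A.1 by $\rho^{t-1}$ and sum over $t$. Since $\sum_{t=s+1}^T\rho^{t-1}\le\rho^{s-1}H$, we obtain

$$(1+4\Delta^4H)\,S\ \ge\ \frac{\Delta^2H}{4}.\tag{A-5}$$

With $\Delta=\frac14H^{-1/4}$, this reads $\frac{65}{64}S\ge\frac1{64}\sqrt H$. By (A-1) and $z_0,z_1\ge\frac13$, the average of the regrets under $z_0$ and $z_1$ is at least $S/3\ge\sqrt H/195$. This proves (1).

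Each of the two terms in parentheses in (2) has square at most $(1-\rho^T)/(1-\rho)=H$, so (2) follows. The two limits are the cases $\rho=1$ and $T=\infty$ of (1), because the regret is a polynomial in $\rho$ for finite $T$ and increases to its infinite-horizon value as $T\to\infty$. ■

### A.2 Proof of Proposition 1

The policy treats $z=1/2$ specially, in the manner of Hodges' superefficient estimator (see van der Vaart 1998, Chapter 8).

Suppose that a price $1+x\ne1$ is charged for $N$ periods, with purchase frequency $\bar Y$. Estimate $z$ by the point $\hat z\in\mathcal Z$ nearest to $(\frac12-\bar Y)/x$. Then $\mathbb E(\hat z-z)^2\le1/(4Nx^2)$. By (A-1), the expected one-period loss from charging $p^*(\hat z)$ is

$$\mathbb E\,\frac{(\hat z-z)^2}{16z\hat z^2}\ \le\ 2\,\mathbb E(\hat z-z)^2\ \le\ \frac1{2Nx^2}.\tag{A-6}$$

The policy runs in blocks indexed by $n=1,2,4,\dots$, where block $n$ has $n+n^2+n^3$ periods. In each block, it first charges $5/4$ for $n$ periods and forms $\hat z$ from these periods.

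- If $|\hat z-\frac12|\le n^{-1/4}$, it charges $1$ for the rest of the block.
- Otherwise, it charges $p^*(\hat z)$ for $n^2$ periods, forms a new estimate $\tilde z$ from those periods alone, and charges $p^*(\tilde z)$ for $n^3$ periods.

By Hoeffding (1963), the average of $n$ independent Bernoulli variables deviates from its mean by more than $a$ with probability at most $2e^{-2na^2}$. Thus the event $A=\{|\hat z-z|\le n^{-1/4}\}$ fails with probability at most $2e^{-\sqrt n/8}$. One-period losses are bounded, so the failure of $A$ contributes $\mathcal O(1)$ to the regret of the block. The first $n$ periods contribute $\mathcal O(n)$.

If $z=\frac12$, there is no further loss on $A$. Now let $\gamma=|z-\frac12|>0$, and take $n$ so large that $n^{-1/4}<\gamma/2$. On $A$, the policy takes the second branch, and $|p^*(\hat z)-1|=|\hat z-\frac12|/(2\hat z)\ge\gamma/4$. By (A-6), the last two phases contribute at most $8n$ and $8n/\gamma^2$ on $A$.

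For each fixed $z$, the regret through the end of block $n$ is therefore $\mathcal O(1+2+4+\dots+n)=\mathcal O(n)$. If period $T$ lies in block $n\ge2$, then $T\ge(n/2)^3$, which gives the bound $\mathcal O(T^{1/3})$.

Finally, if a single $z$ satisfied (2) with a constant $K>0$, letting $\rho\to1$ would give an undiscounted regret of at least $K\sqrt{T-1}$ for all large $T$. This is a contradiction. ■

### A.3 Proof of Theorem 2

We first show that there is a constant $M$ with

$$\|z-z'\|\le M\|F(z)-F(z')\|\quad\text{for all }z,z'\in\mathcal Z.\tag{A-7}$$

Otherwise, there are $z_j\ne z_j'$ with $\|F(z_j)-F(z'_j)\|/\|z_j-z'_j\|\to0$. Pass to a subsequence along which $z_j$, $z_j'$, and $(z_j-z_j')/\|z_j-z_j'\|$ converge, the last to a unit vector $v$. Since $F$ is injective, the first two limits are the same point $\bar z$. Integrating $DF$ along the segment from $z_j'$ to $z_j$ and passing to the limit gives $DF(\bar z)v=0$, which contradicts full column rank.

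Next, for $a\in[0,1]$ and $b\in(0,1)$, consider the binary relative entropy

$$g(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}=\int_a^b\frac{s-a}{s(1-s)}\,ds.$$

Using $s(1-s)\le\frac14$ in the integral and $\log x\le x-1$ in the sum, we get

$$2(a-b)^2\le g(a,b)\le\frac{(a-b)^2}{b(1-b)}.$$

Let $\bar Y\in[0,1]^k$ list the purchase frequencies at the exploration prices. The estimate $\hat Z$ minimizes $\sum_i g(\bar Y_i,F_i(\cdot))$ over $\mathcal Z$. Hence, for the true parameter $z$,

$$2\|\bar Y-F(\hat Z)\|^2\le\sum_{i=1}^kg(\bar Y_i,F_i(\hat Z))\le\sum_{i=1}^kg(\bar Y_i,F_i(z))\le\sum_{i=1}^k\frac{(\bar Y_i-F_i(z))^2}{F_i(z)(1-F_i(z))}.$$

The last sum has expectation $k/\tau$, and $2\,\mathbb E\|\bar Y-F(z)\|^2\le k/(2\tau)$. It follows that $\mathbb E\|F(\hat Z)-F(z)\|^2\le3k/(2\tau)$.

By Assumption 1(b) and Taylor's theorem, charging $p^*(\hat Z)$ loses at most $\frac12c_rL^2\|\hat Z-z\|^2$ per period. By (A-7), the expectation of this loss is at most $K_2/\tau$, where $K_2=\frac34kc_rL^2M^2$. Each exploration period loses at most $K_1=p_{\max}$. This proves the first inequality of the theorem. The second follows from $\sqrt H/2\le\tau\le2\sqrt H$. ■

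## Appendix B Proofs of the Results in Section 3

### B.1 Proof of Theorem 3

Fix an interior point $\theta_0=(\alpha_0,\beta_0)$ of $\Theta$, and let $p_0=\varphi(\theta_0)>0$. Choose $\delta_0\in(0,\sigma/(u-l)]$ so small that $\theta_1=(\alpha_0-\delta p_0,\ \beta_0+\delta)$ lies in $\Theta$ whenever $0<\delta\le\delta_0$. Take $\delta=\delta_0H^{-1/4}$.

The mean demands under $\theta_1$ and $\theta_0$ differ by $\delta(p-p_0)$ at price $p$. The optimal prices differ by

$$\Delta=\varphi(\theta_1)-p_0=\frac{\delta p_0}{2|\beta_0+\delta|}\in[c_1\delta,\,c_2\delta],\qquad c_1=\frac{p_0}{2|b_{\min}|},\quad c_2=\frac{p_0}{2|b_{\max}|}.$$

Run the policy with parameter $\theta_B$, where $B$ is a fair coin. Let $X_t=P_t-p_0$, and define $e_t$ and $q_t$ as in Appendix A.1, with demands in place of responses. Then (A-2) holds unchanged. So does (A-3), with $f_i$ now the normal density of $D_s$ under $\theta_i$ at price $P_s$.

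Given the past, $D_s$ has density $m=q_sf_1+(1-q_s)f_0\ge(1-q_s)f_0$. Therefore,

$$\mathbb E[(q_{s+1}-q_s)^2\mid\text{past}]=q_s^2(1-q_s)^2\int\frac{(f_1-f_0)^2}{m}\le(1-q_s)\int\frac{(f_1-f_0)^2}{f_0}=(1-q_s)\big(e^{\delta^2X_s^2/\sigma^2}-1\big).$$

The last equality follows by completing the square in $\int f_1^2/f_0$. Since $\delta|X_s|\le\sigma$ and $e^x-1\le2x$ on $[0,1]$, inequality (A-4) holds with $2\delta^2/\sigma^2$ in place of $4\Delta^2$. Summing as in (A-5) yields

$$S\ \ge\ \frac{\Delta^2H}{4(1+2\delta^2\Delta^2H/\sigma^2)}\ \ge\ \frac{c_1^2\delta_0^2}{4(1+2c_2^2\delta_0^4/\sigma^2)}\,\sqrt H.$$

The average of the regrets under $\theta_0$ and $\theta_1$ is at least $|b_{\max}|S$, which proves the theorem. ■
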